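\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\KL}[2]{d_{\mathrm{KL}}(#1;\,#2)}
\newcommand{\dS}{d_{\mathcal S}}
\newcommand{\bQ}{\overline Q_{n,m}}
\newcommand{\hQ}{\widehat Q_m}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\allowdisplaybreaks

\title{Second-order particle guarantees for predictively oriented posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The predictively oriented posterior can be approximated by the marginal of an explicit Gibbs measure on $m$ particles, and the existing generalisation bound charges $1/m$ for doing so.
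We reduce this term to $\Gamma/m^2$, where $\Gamma$ is a log-determinant that is only polylogarithmic in common examples.
The bound is uniform over sample sizes, learning rates and particle numbers, and is attained up to a constant.
It covers bounded kernel scores and the logarithmic score with bounded likelihood ratios, and extends in a weaker form to unbounded ratios.
\end{abstract}

\section{Introduction}
A misspecified Bayes posterior typically concentrates on one parameter value, even when an average over several would predict better.
The predictively oriented (PrO) posterior avoids this by scoring the averaged model itself \citep{mclatchie2025,shen2025}, but it is only defined implicitly.
\citet{mclatchie2026} approximate it by the marginal of a Gibbs measure on $m$ particles, which can be sampled by Markov chain Monte Carlo.
Their main theorem bounds the resulting loss in predictive accuracy by a multiple of $1/m$.
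They also bound the Kullback--Leibler divergence to the exact posterior by a multiple of $\lambda_n/m$, where $\lambda_n$ is the learning rate.
Since $m$ sets the dimension of the sampling problem, these bounds determine how much computation a given guarantee requires.

Faster rates are known when the learning rate is held fixed.
The divergence is then of order $m^{-2}$ under suitable regularity conditions \citep{lacker2022,ren2024}, and \citet{sharrock2026} have found its leading coefficient for PrO posteriors.
Predictive consistency, however, requires $\lambda_n\to\infty$, and one would like $m$ to be much smaller than $\lambda_n$.
An expansion at fixed $\lambda_n$ does not describe this regime.

Our main contribution is a second-order bound that holds for all $n$, $\lambda_n$ and $m$ at once.
We replace the term $1/m$ by
\[
 \frac{\Gamma(\lambda_n\wedge m)}{m^2},\qquad \Gamma(t)=\log\det(I+t\Sigma),
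\]
where $\Sigma$ is the covariance of the features through which the score sees the model.
The new term is never of larger order than $1/m$, is $o(1/m)$ for any fixed $\Sigma$, and is $m^{-2}$ up to logarithms for Gaussian kernels on bounded domains and for exponential families on compact parameter sets.
The same inequality improves the posterior bound from $\lambda_n/m$ to $(\lambda_n/m)^2$ with a dimension-free constant.
The sampling target is unchanged, and no smoothness in the parameter is needed.

The paper proceeds as follows.
Section~\ref{sec:pro} recalls the two posteriors and the existing bounds.
Section~\ref{sec:theory} gives the new guarantees and matching lower bounds, and Section~\ref{sec:log} treats unbounded likelihood ratios and tempering.
All proofs are in the Appendix.

\section{The predictively oriented posterior}\label{sec:pro}
Let $x_{1:n}$ be independent draws from $P_0$, with empirical measure $\mathbb P_n$, and write $\E_0$ for expectation over the data.
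Consider a measurable model $\{P_\theta:\theta\in\Theta\}$ on $\mathcal X$ and a prior $\Pi$, where $\Theta$ and $\mathcal X$ are standard Borel spaces.
For $Q\in\mathcal P(\Theta)$ put $P_Q=\int P_\theta\dd Q(\theta)$.
A scoring rule $S$ has empirical score $S_n(P)=n^{-1}\sum_iS(P,x_i)$, expected score $\mathcal S(P,P')=\int S(P,x)\dd P'(x)$, and divergence $\dS(P,P')=\mathcal S(P,P')-\mathcal S(P',P')$.
We take the expected scores under $P_0$ to be finite.
The PrO posterior $Q_n$ is the minimiser of
\[
 \mathcal F_n(Q)=\lambda_nS_n(P_Q)+\KL{Q}{\Pi}.
\]

Writing $\hQ=m^{-1}\sum_{j=1}^m\delta_{\theta_j}$, the Gibbs measure of \citet{mclatchie2026} is
\[
 \mathrm dQ_{n,m}(\theta_{1:m})\propto\exp\{-m\lambda_nS_n(P_{\hQ})\}\dd\Pi^{\otimes m}(\theta_{1:m}).
\]
It is exchangeable, and it minimises
\begin{equation}\label{eq:joint}
 \nu\mapsto m\lambda_n\E_\nu\{S_n(P_{\hQ})\}+\KL{\nu}{\Pi^{\otimes m}}
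\end{equation}
over $\mathcal P(\Theta^m)$.
Its one-particle marginal $\bQ$ is the \emph{particle PrO posterior}.

Let $Q^\star$ minimise $\dS(P_Q,P_0)$, with $\KL{Q^\star}{\Pi}<\infty$, and set
\[
 r_n=\E_0\sup_{Q\ll\Pi}|S_n(P_Q)-\mathcal S(P_Q,P_0)|.
\]
For $\lambda_n\asymp n^{1/2}/\log n$, Theorem 1 of \citet{mclatchie2026} gives
\begin{equation}\label{eq:old}
 \E_0\{\dS(P_{\bQ},P_0)\}-\dS(P_{Q^\star},P_0)\lesssim\max\Big\{\frac{\log n}{n^{1/2}},\,r_n\Big\}+\frac1m,
\end{equation}
while their Lemma 2 gives $\KL{\bQ}{Q_n}\lesssim\lambda_n/m$; see also \citet{nitanda2024}.
Both results assume that $m$ independent particles inflate the score by $O(1/m)$.
Those authors verify this for bounded kernel scores and, under a moment condition, for the logarithmic score.
We improve \eqref{eq:old} in both cases.

\section{Theoretical guarantees}\label{sec:theory}
\subsection{Finite-particle bias}
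The results of this section need only boundedness.

\begin{assumption}\label{ass:bounded}
For some $b\ge1$, one of the following holds.
\begin{itemize}
\item[(K)] $S(P,x)=\|\mu(P)-\kappa(x,\cdot)\|_{\mathcal H}^2$, where $\kappa$ is a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$, $\mu(P)=\int\kappa(x,\cdot)\dd P(x)$, and $\kappa(x,x)\le b^2/8$.
\item[(L)] $S(P,x)=-\log p(x)$, the densities satisfy $0<p_\theta(x)\le b\,p_{\theta'}(x)<\infty$ for all $\theta,\theta',x$, and $\lambda_n\ge1$.
\end{itemize}
\end{assumption}

From here on, $C<\infty$ and $\eps_0\in(0,1)$ denote constants that depend only on $b$, and $C$ may change from line to line.
Define the features
\[
 \phi_Q(\theta)=\sqrt2\,\mu(P_\theta)\in\mathcal H\quad\text{in case (K)},\qquad
 \phi_Q(\theta)=p_\theta/p_Q\in L^2(\mathbb P_n)\quad\text{in case (L)}.
\]
Let $\Sigma_Q$ be the covariance operator of $\phi_Q(\theta)$ under $\theta\sim Q$, and put
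\[
 \Gamma_n(t,Q)=\log\det(I+t\Sigma_Q).
\]
The population version $\Gamma_0(t,Q)$ uses $L^2(P_0)$ in place of $L^2(\mathbb P_n)$, and equals $\Gamma_n(t,Q)$ in case (K).

These quantities are analogues of the information gain of \citet{srinivas2010}.
They increase with $t$, are at most $b^2t$, and are $o(t)$ for a fixed covariance operator.
They are $O(\log^{d+1}t)$, uniformly in $Q$ and the data, in two common settings (Appendix~\ref{app:growth}).
The first is a Gaussian kernel on a bounded subset of $\mathbb R^d$, with an arbitrary model.
The second is the logarithmic score for a $d$-dimensional exponential family with bounded sufficient statistic and compact natural parameter set.

Call $\nu\in\mathcal P(\Theta^m)$ a \emph{coupling of $Q$} if each of its $m$ marginals is $Q$, and define
\[
 \mathcal C(\nu)=\KL{\nu}{Q^{\otimes m}}+m\lambda_n\big[\E_\nu\{S_n(P_{\hQ})\}-S_n(P_Q)\big],\qquad
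 \mathcal C_{n,m}(Q)=\inf_\nu\mathcal C(\nu),
\]
where the infimum is over couplings of $Q$.
Both terms are non-negative.
At a coupling of $Q$, the objective \eqref{eq:joint} equals $m\mathcal F_n(Q)+\mathcal C(\nu)$.
Hence
\begin{equation}\label{eq:marginal}
 \bQ\ \text{ minimises }\ Q\mapsto\mathcal F_n(Q)+\mathcal C_{n,m}(Q)/m.
\end{equation}
The bound \eqref{eq:old} comes from estimating $\mathcal C_{n,m}$ above with the independent coupling and below with zero.
Our first result determines it up to a small relative error.

\begin{proposition}\label{prop:logdet}
Under Assumption~\ref{ass:bounded}, if $\lambda_n\le\eps_0m$, then for every $Q\in\mathcal P(\Theta)$,
\[
 \Big|\mathcal C_{n,m}(Q)-\frac12\Gamma_n(\lambda_n,Q)\Big|\le C\,\frac{\lambda_n}{m}\,\Gamma_n(\lambda_n,Q).
\]
\end{proposition}

Such determinants are classical in Laplace approximations at fixed temperature \citep{bolthausen1986}; see \citet{delgadino2026} for singular interactions.
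For PrO posteriors, \citet{sharrock2026} identified the functional $\Gamma_n/2$ as the source of the leading bias as $m\to\infty$.
What Proposition~\ref{prop:logdet} adds is an error bound that holds uniformly in $Q$, in the dimension, and in $\lambda_n$ up to a constant multiple of $m$.

The proof reveals the particles one at a time.
This is close in spirit to \citet{eldan2020}, who bounds the error of mean-field approximations by a log-determinant using stochastic localisation.
For the upper bound, we tilt each draw slightly away from the previous ones while preserving its marginal.
That such balancing can beat the Monte Carlo rate is well known in survey sampling, experimental design and kernel thinning \citep{deville2004,alweiss2021,dwivedi2021,harshaw2024,carrell2025}.
Here we also need its cost in entropy, and a proof that no coupling is appreciably cheaper.
The two bounds then cancel to leading order in \eqref{eq:marginal}, which gives our central inequality.

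\begin{theorem}\label{thm:objective}
Under Assumption~\ref{ass:bounded}, for every data set, every $m\ge1$ and every $Q\in\mathcal P(\Theta)$,
\[
 S_n(P_{\bQ})+\frac{\KL{\bQ}{\Pi}}{\lambda_n}\le S_n(P_Q)+\frac{\KL{Q}{\Pi}}{\lambda_n}+C\,\frac{\Gamma_n(\lambda_n\wedge m,Q)}{m^2}.
\]
\end{theorem}

Choosing $Q=Q_n$ compares the particle posterior with the exact one.

\begin{corollary}\label{cor:kl}
Under Assumption~\ref{ass:bounded}, if $Q_n$ minimises $\mathcal F_n$, then
\[
 \KL{\bQ}{Q_n}\le C\,\frac{\lambda_n\Gamma_n(\lambda_n\wedge m,Q_n)}{m^2}\le C\min\Big\{\frac{\lambda_n}{m},\,\frac{\lambda_n^2}{m^2}\Big\}.
\]
In case (K), also $\dS(P_{\bQ},P_{Q_n})\le C\,\Gamma_n(\lambda_n\wedge m,Q_n)/m^2$.
\end{corollary}

Thus the earlier bound $\lambda_n/m$ can be squared whenever it is below one.
When $\Gamma_n$ is polylogarithmic, the divergence vanishes once $m$ exceeds $\lambda_n^{1/2}$ by a logarithmic factor, where previously $m\gg\lambda_n$ was required.

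The $m^{-2}$ bounds of \citet{lacker2022}, \citet{kook2024}, \citet{ren2024} and \citet{arnese2026} rely on functional inequalities, convexity in $\theta$ or weak interaction, and their constants or hypotheses depend on the inverse temperature through these.
\citet[Corollary 3.2]{sharrock2026} avoid such conditions, but their expansion is for a fixed objective as $m\to\infty$.
They also construct corrected estimators with divergence $O(m^{-4})$ in that limit.
We do not study those here.

\subsection{Asymptotic properties}
Since its constant does not depend on $n$ or $\lambda_n$, Theorem~\ref{thm:objective} yields the following improvement of \eqref{eq:old}.

\begin{theorem}\label{thm:predictive}
Suppose Assumption~\ref{ass:bounded} holds.
For any $n,m\ge1$ and any non-random $Q\in\mathcal P(\Theta)$, put
\[
 e_{n,m}(Q)=\frac{\KL{Q}{\Pi}}{\lambda_n}+C\,\frac{\Gamma_0(\lambda_n\wedge m,Q)}{m^2}.
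\]
Then
\begin{equation}\label{eq:new}
 \E_0\Big\{\dS(P_{\bQ},P_0)+\frac{\KL{\bQ}{\Pi}}{\lambda_n}\Big\}\le\dS(P_Q,P_0)+r_n+e_{n,m}(Q).
\end{equation}
Moreover, with $d^\star=\inf_{Q'}\dS(P_{Q'},P_0)$,
\begin{align}
 \E_0\{\dS(P_{\bQ},P_0)\}&\le\dS(P_Q,P_0)+\frac{2b^4\lambda_n}{n}+e_{n,m}(Q)&&\text{in case (L)},\label{eq:newL}\\
 \E_0\{\dS(P_{\bQ},P_0)\}-d^\star&\le2\{\dS(P_Q,P_0)-d^\star\}+\frac{b^2}{2n}+2e_{n,m}(Q)&&\text{in case (K)}.\label{eq:newK}
\end{align}
\end{theorem}

With $Q=Q^\star$ and $\lambda_n\asymp n^{1/2}/\log n$, inequality \eqref{eq:new} gives
\[
 \E_0\{\dS(P_{\bQ},P_0)\}-\dS(P_{Q^\star},P_0)\lesssim\max\Big\{\frac{\log n}{n^{1/2}},\,r_n\Big\}+\frac{\Gamma_0(\lambda_n\wedge m,Q^\star)}{m^2}.
\]
The last term is $o(1/m)$, uniformly in $n$.
In the two polylogarithmic settings above, about $n^{1/4}$ particles achieve the accuracy for which \eqref{eq:old} asks for about $n^{1/2}$.

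The other two bounds combine Theorem~\ref{thm:objective} with standard arguments for the sampling error, and do not involve $r_n$.
In case (L), taking $\lambda_n\asymp n^{1/2}$ gives an excess risk of order $n^{-1/2}+\Gamma_0/m^2$.
In case (K), taking $\lambda_n\asymp n$ gives $n^{-1}+\Gamma_0/m^2$.
For a Gaussian kernel on a bounded domain, every term of \eqref{eq:old} is therefore squared, up to logarithms.

\subsection{Lower bounds}
The new term is attained for all orders of magnitude of $\lambda_n$, $m$ and $\Gamma_n$ above one.

\begin{proposition}\label{prop:lower}
There is a universal $c>0$ with the following property.
For all $n$, $m$, $\lambda_n$ and every integer $1\le k\le\lambda_n\wedge m$, there is an instance of case (K) with $b=2$ in which $Q_n=\Pi$, $\dS(P_\Pi,P_0)=r_n=0$, $ck\le\Gamma_n(\lambda_n\wedge m,\Pi)\le k$, and
\[
 \KL{\bQ}{Q_n}\ge\frac{c\lambda_nk}{m^2}\quad\text{if }\lambda_n\le m,\qquad
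 \dS(P_{\bQ},P_0)\ge\frac{ck}{m^2}\quad\text{if }\lambda_n>m.
\]
\end{proposition}

Theorem~\ref{thm:objective} and \eqref{eq:new} are therefore optimal, up to constants, among bounds whose particle term depends only on these three quantities.
The choice $k=\lfloor\lambda_n\rfloor$ shows that $(\lambda_n/m)^2$ is the exact worst-case order of the posterior error for $1\le\lambda_n\le m$.
The choice $k=1$ shows that a predictive error of order $m^{-2}$ can occur even with a one-dimensional feature.

\section{The logarithmic score}\label{sec:log}
\subsection{Unbounded likelihood ratios}
Case (L) excludes, for instance, a Gaussian location model with unbounded data.
We now drop it, and suppose as in \citet{mclatchie2026} that $Q_{n,m}$ exists and minimises \eqref{eq:joint}.
Put $w_\theta(x)=p_\theta(x)/p_{Q^\star}(x)$ and $\overline w=m^{-1}\sum_jw_{\theta_j}(X)$ for $X\sim P_0$, and define
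\[
 \beta^\star_m=\inf\big\{\E_0\E_\nu(-\log\overline w):\ \nu\text{ is a coupling of }Q^\star,\ \KL{\nu}{(Q^\star)^{\otimes m}}\le m\big\}.
\]
This does not depend on $n$ or $\lambda_n$.
Below, $\|\cdot\|_4$ is the $L^4(Q^\star)$ norm in $\theta$.

\begin{theorem}\label{thm:unbounded}
For the logarithmic score,
\begin{equation}\label{eq:unbounded}
 \E_0\{\KL{P_0}{P_{\bQ}}\}\le\KL{P_0}{P_{Q^\star}}+\frac{1+\KL{Q^\star}{\Pi}}{\lambda_n}+r_n+\beta^\star_m.
\end{equation}
\begin{itemize}
\item[(i)] If $\E_0\{\|w(X)\|_4^2\,\|\log w(X)\|_4\}<\infty$, then $\beta^\star_m=o(1/m)$.
\item[(ii)] Suppose $0<p_\theta(x)\le B(x)p_{\theta'}(x)$ for all $x$ and all $\theta,\theta'$ in a set of full $Q^\star$-measure, and $\E_0\{B(X)^3\}\le b^2$.
Let $\widetilde\Sigma$ be the covariance of $B^{1/2}w_\theta\in L^2(P_0)$ under $Q^\star$.
Then $\beta^\star_m\le C\,m^{-2}\log\det(I+m\widetilde\Sigma)$.
\end{itemize}
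\end{theorem}

The condition in (i) is the moment assumption of \citet{mclatchie2026}, so their particle term improves under their own hypotheses.
Part (ii) applies to a $d$-dimensional exponential family when $Q^\star$ is compactly supported inside the natural parameter space and the sufficient statistic has enough exponential moments under $P_0$.
It then gives $\beta^\star_m=O(m^{-2}\log^{d+1}m)$; see Appendix~\ref{app:growth}.

\subsection{Tempered approximations}
When $\alpha=m\lambda_n/n$ lies in $(0,1)$, the measure $Q_{n,m}$ is a tempered posterior for an equally weighted mixture.
One can then dispense with $r_n$ by working with the R\'enyi divergence $d_\alpha(P;P')=(\alpha-1)^{-1}\log\int p^\alpha(p')^{1-\alpha}$.

\begin{corollary}\label{cor:tempered}
For the logarithmic score with $\alpha=m\lambda_n/n\in(0,1)$,
\[
 \E_0\{d_\alpha(P_{\bQ};P_0)\}\le\frac{\alpha}{1-\alpha}\{\KL{P_0}{P_{Q^\star}}+\beta^\star_m\}+\frac{m\{1+\KL{Q^\star}{\Pi}\}}{n(1-\alpha)}.
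\]
\end{corollary}

Theorem 2 of \citet{mclatchie2026} has a multiple of $1/m$ in place of $\beta_m^\star$, and so a remainder of order $n^{-1/2}$ at best.
Under the same moment assumption, a suitable $m=o(n^{1/2})$ now gives $o(n^{-1/2})$.
For the exponential families above, about $n^{1/3}$ particles give $n^{-2/3}$, up to logarithms.

\section{Discussion}
The particle PrO posterior is accurate to second order in $m$, at a price set by an effective dimension, and this remains true as the learning rate diverges.
Our results concern the target measure, and say nothing about the mixing time of a sampler.
They cover kernel and logarithmic scores, not every convex score.
For unbounded likelihood ratios we have only bounded the coupling cost from above, and we do not know whether Corollary~\ref{cor:kl} holds under moment conditions.
It would also be useful to have bounds for the corrected estimators of \citet{sharrock2026} that are uniform in the learning rate.

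\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs of main results}
Write $\lambda=\lambda_n$, $\eps=\lambda/m$ and $F(Q)=S_n(P_Q)$.
We take $\eps_0=\eps_0(b)\le1/(4b^2)$ small enough for each of the finitely many steps that require it.
Under Assumption~\ref{ass:bounded} and for given data, $F$ is convex and bounded.
In particular, $Q_{n,m}$ exists and $\mathcal F_n(\bQ)<\infty$.

Let $f(v)=v-\log(1+v)$.
Put $\Phi(y)=\|y\|^2/2$ in case (K), and $\Phi(y)=\int f(y)\dd\mathbb P_n$ for $y>-1$ in case (L).
In both cases the Bregman divergence of $F$ is
\begin{equation}\label{eq:bregman}
 \mathcal B(M',M):=F(M')-F(M)-\frac{\mathrm d}{\mathrm ds}F\{M+s(M'-M)\}\Big|_{s=0+}=\Phi\Big\{\int\phi_M\dd(M'-M)\Big\}.
\end{equation}
We use the elementary inequalities
\begin{gather}
 \Phi(y)\ge\ip uy-\Phi(-u),\label{eq:fenchel}\\
 f(v)\le\tfrac12v^2(1+2|v|)\quad(|v|\le\tfrac12),\qquad 0\le f(v)\le\frac{v^2}{1+v}\quad(v>-1).\label{eq:f}
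\end{gather}
In case (L), \eqref{eq:fenchel} holds for $u<1$ because $f(y)+f(-u)-uy=f\{(1+y)(1-u)-1\}$.

\subsection{Proof of Proposition~\ref{prop:logdet}}
For $R,M\in\mathcal P(\Theta)$ and $0\le t\le\lambda$, define
\begin{gather*}
 z(\theta)=\phi_M(\theta)-\int\phi_M\dd R,\qquad\Sigma=\int z\otimes z\dd R,\qquad A=(I+t\Sigma)^{-1},\qquad G=I-A,\\
 \psi_t(R,M)=\log\det(I+t\Sigma),\qquad\ell(\theta)=\ip{z(\theta)}{Az(\theta)}.
\end{gather*}
Thus $\psi_t(Q,Q)=\Gamma_n(t,Q)$.
We have $\|z(\theta)\|\le b$, and in case (L) also $\|z(\theta)\|_\infty\le b$.
For $w=Az(\theta)$,
\begin{equation}\label{eq:ell}
 \ell(\theta)=\|w\|^2+t\ip w{\Sigma w}\le b^2,\qquad t\int\ell\dd R=\tr G\le\psi_t(R,M).
\end{equation}
In case (L), the Cauchy--Schwarz inequality gives $\|\Sigma w\|_\infty\le b\ip w{\Sigma w}^{1/2}$.
Since $w=z(\theta)-t\Sigma w$ and $\lambda\ge1$, it follows that
\begin{equation}\label{eq:sup}
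 \|w\|_\infty\le b+b^2t^{1/2}\le2b^2\lambda^{1/2}.
\end{equation}

We need two lemmas.
The first controls the curvature of $\psi_t$ by that of the entropy and the score.

\begin{lemma}\label{lem:smooth}
Let $R,R',M,M'\in\mathcal P(\Theta)$ and $0\le t\le\lambda$.
Put $R_s=R+s(R'-R)$, $M_s=M+s(M'-M)$ and $\psi(s)=\psi_t(R_s,M_s)$.
For $0<s<1$ let
\[
 h_s=\frac{\mathrm d(R'-R)}{\mathrm dR_s},\qquad\chi_s^2=\int h_s^2\dd R_s,\qquad\sigma_s=\int\phi_{M_s}\dd(M'-M).
\]
Then
\begin{align}
 |\psi'(s)|&\le b\{t\psi(s)\}^{1/2}(\chi_s+2\|\sigma_s\|),\label{eq:first}\\
 |\psi(1)-\psi(0)-\psi'(0)|&\le C\{t\,\KL{R'}{R}+\lambda^2\mathcal B(M',M)\}.\label{eq:second}
\end{align}
Moreover, $\psi'(0)=\int u_1\dd(R'-R)+\int u_2\dd(M'-M)$ for bounded functions $u_1,u_2$ determined by $(t,R,M)$.
\end{lemma}

\begin{proof}
Fix $s$, evaluate $z,\Sigma,A,G,\ell$ at $(R_s,M_s)$, and drop the subscript from $h,\chi,\sigma$.
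Set $V=\int z\otimes z\dd(R'-R)$ and $a=\int z\dd(R'-R)$.
Let $U=0$ in case (K).
In case (L), where the feature space is finite-dimensional, let $U$ be multiplication by $\sigma$.
Then $\phi_{M_{s+\tau}}=(I+\tau U)^{-1}\phi_{M_s}$, so the covariance at $s+\tau$ is
\[
 (I+\tau U)^{-1}(\Sigma+\tau V-\tau^2a\otimes a)(I+\tau U)^{-1}.
\]
Hence $\psi$ is smooth on $[0,1]$, and
\[
 \psi(s+\tau)=\log\det\{(I+\tau U)^2+t(\Sigma+\tau V-\tau^2a\otimes a)\}-2\log\det(I+\tau U).
\]
Differentiating at $\tau=0$ and using $A=I-G$ gives
\begin{align*}
 \psi'(s)&=t\tr(AV)-2\tr(GU),\\
 \psi''(s)&=6\tr(GU^2)-4\tr(GUGU)-4t\tr(AUAV)-t^2\tr(AVAV)-2t\ip a{Aa}.
\end{align*}
The first formula at $s=0$ proves the final assertion.

Now let $0<s<1$.
As $0\preceq G\preceq I$ and $G\preceq t\Sigma$,
\begin{equation}\label{eq:GU}
 0\le\tr(GUGU)\le\tr(GU^2)\le t\int\|Uz\|^2\dd R_s\le tb^2\|\sigma\|^2.
\end{equation}
By Cauchy--Schwarz and \eqref{eq:ell},
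\[
 |t\tr(AV)|=\Big|\int t\ell h\dd R_s\Big|\le\chi(tb^2\tr G)^{1/2},\qquad|\tr(GU)|\le\{\tr G\cdot\tr(GU^2)\}^{1/2},
\]
which with $\tr G\le\psi(s)$ proves \eqref{eq:first}.

For the second derivative, $t\ip a{Aa}\le tb^2\chi^2$.
Next, $2h(\theta)h(\theta')\le h(\theta)^2+h(\theta')^2$ and \eqref{eq:ell} give
\begin{align*}
 0\le t^2\tr(AVAV)&=t^2\iint h(\theta)h(\theta')\ip{Az(\theta)}{z(\theta')}^2\dd R_s(\theta)\dd R_s(\theta')\\
 &\le t^2\int h^2\ip{Az}{\Sigma Az}\dd R_s\le tb^2\chi^2.
\end{align*}
The mixed term vanishes in case (K).
In case (L), \eqref{eq:sup} gives $|\ip{Az}{UAz}|\le2b^3\lambda^{1/2}\|\sigma\|$, so that
\[
 |t\tr(AUAV)|=t\Big|\int h\ip{Az}{UAz}\dd R_s\Big|\le2b^3t\lambda^{1/2}\chi\|\sigma\|\le b^3(t\chi^2+\lambda^2\|\sigma\|^2).
\]
The traces in \eqref{eq:GU} are also non-zero only in case (L), where $t\le\lambda\le\lambda^2$.
Altogether, $|\psi''(s)|\le C(t\chi_s^2+\lambda^2\|\sigma_s\|^2)$.
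Taylor's formula, applied to $v\log v$ and to $F$, shows that
\[
 \KL{R'}{R}=\int_0^1(1-s)\chi_s^2\dd s,\qquad\mathcal B(M',M)=\int_0^1(1-s)\|\sigma_s\|^2\dd s.
\]
Applying it to $\psi$ now gives \eqref{eq:second}.
\end{proof}

The second lemma gives the cost of revealing one particle when $r$ others remain.

\begin{lemma}\label{lem:step}
Let $\eps\le\eps_0$, $r\in\{0,\dots,m-1\}$ and $t=r\eps$.
Suppose $\theta\in\Theta$ and $R,R',M,M'\in\mathcal P(\Theta)$ satisfy
\begin{equation}\label{eq:increment}
 m(M'-M)=\delta_\theta-R+r(R'-R).
\end{equation}
Evaluate $z,\Sigma,A,\ell$ at $(t,R,M)$, and put $D=r\,\KL{R'}{R}+m\lambda\mathcal B(M',M)$.
Then $2D\ge(1-C\eps)\eps\ell(\theta)$.
If
\begin{equation}\label{eq:tilt}
 \mathrm dR'(\theta')=\{1-\eps\ip{Az(\theta)}{z(\theta')}\}\dd R(\theta'),
\end{equation}
then also $2D\le(1+C\eps)\eps\ell(\theta)$.
\end{lemma}

\begin{proof}
Put $w=Az(\theta)$ and $g(\theta')=\eps\ip w{z(\theta')}$.
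Then $|g|\le\eps b^2$, $\int g\dd R=0$ and $r\int g^2\dd R=\eps t\ip w{\Sigma w}$.
In particular, \eqref{eq:tilt} defines a probability measure.
By \eqref{eq:bregman} and \eqref{eq:increment}, $\mathcal B(M',M)=\Phi(\Delta/m)$ with $\Delta=z(\theta)+r\int z\dd R'$.
We also have
\begin{equation}\label{eq:quad}
 m\lambda\,\Phi(\pm w/m)\le\tfrac12(1+C\eps)\,\eps\|w\|^2.
\end{equation}
This is immediate in case (K).
In case (L) it follows from \eqref{eq:f}, since $\|w\|_\infty/m\le2b^2\eps$ by \eqref{eq:sup}.

For the lower bound, \eqref{eq:fenchel} with $u=w/m$ gives
\[
 m\lambda\mathcal B(M',M)\ge\eps\ell(\theta)+r\int g\dd R'-\tfrac12(1+C\eps)\,\eps\|w\|^2,
\]
while the Donsker--Varadhan inequality gives
\[
 r\,\KL{R'}{R}\ge-r\int g\dd R'-r\log\int e^{-g}\dd R\ge-r\int g\dd R'-\tfrac12(1+C\eps)\,\eps t\ip w{\Sigma w}.
\]
Add the two and use \eqref{eq:ell}.

Under \eqref{eq:tilt}, $\int z\dd R'=-\eps\Sigma w$, so $\Delta=z(\theta)-t\Sigma w=w$.
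Also
\[
 r\,\KL{R'}{R}=r\int(1-g)\log(1-g)\dd R\le\tfrac12(1+C\eps)\,\eps t\ip w{\Sigma w}.
\]
Adding \eqref{eq:quad} and using \eqref{eq:ell} proves the upper bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logdet}]
Let $\nu$ be a coupling of $Q$ with $\mathcal C(\nu)<\infty$.
For $k<m$ let $R_k$ be the conditional law of $\theta_{k+1}$ given $\theta_{1:k}$, so that $R_0=Q$.
Suppose that $(R_k)$ is a martingale; that is, the particles are conditionally identically distributed in the sense of \citet{berti2004}.
Define
\[
 M_k=\frac1m\Big\{\sum_{j\le k}\delta_{\theta_j}+(m-k)R_k\Big\},\qquad t_k=(m-k)\eps.
\]
Then $(M_k)$ is a martingale from $M_0=Q$ to $M_m=\hQ$.
Let $\Sigma_k,A_k,\ell_k$ be evaluated at $(t_k,R_{k-1},M_{k-1})$.
The measure $R_m$ always has zero weight, and for definiteness we define it by \eqref{eq:tilt}.
The $k$th step then satisfies \eqref{eq:increment} with $r=m-k$ and $\theta=\theta_k$.
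Write
\[
 D_k=(m-k)\KL{R_k}{R_{k-1}}+m\lambda\mathcal B(M_k,M_{k-1}),\qquad L=\eps\sum_{k=1}^m\E_\nu\{\ell_k(\theta_k)\}.
\]

We first decompose the cost.
The chain rule gives $\KL{\nu}{Q^{\otimes m}}=\sum_{j=0}^{m-1}\E_\nu\KL{R_j}{Q}$.
By the martingale property,
\[
 \E_\nu\KL{R_j}{Q}=\sum_{k=1}^j\E_\nu\KL{R_k}{R_{k-1}},\qquad
 \E_\nu F(\hQ)-F(Q)=\sum_{k=1}^m\E_\nu\mathcal B(M_k,M_{k-1}).
\]
Therefore $\mathcal C(\nu)=\sum_k\E_\nu D_k$.

We next decompose the determinant.
Since $t_0=\lambda$, $t_m=0$ and $t_{k-1}=t_k+\eps$,
\begin{align*}
 \Gamma_n(\lambda,Q)={}&\sum_{k=1}^m\E_\nu\{\psi_{t_k+\eps}(R_{k-1},M_{k-1})-\psi_{t_k}(R_{k-1},M_{k-1})\}\\
 &+\sum_{k=1}^m\E_\nu\{\psi_{t_k}(R_{k-1},M_{k-1})-\psi_{t_k}(R_k,M_k)\}.
\end{align*}
The $k$th difference in the first sum is $\log\det(I+\eps A_k\Sigma_k)$.
It lies between $1-\eps b^2$ and $1$ times $\eps\tr(A_k\Sigma_k)=\eps\E_\nu\{\ell_k(\theta_k)\mid\theta_{1:k-1}\}$.
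To the second sum we apply \eqref{eq:second}.
The linear term has conditional mean zero.
The remainder is at most $C\eps D_k$ in absolute value, because $t_k=\eps(m-k)$ and $\lambda^2=\eps m\lambda$.
Hence
\begin{equation}\label{eq:telescope}
 |\Gamma_n(\lambda,Q)-L|\le C\eps\{L+\mathcal C(\nu)\}.
\end{equation}

For the lower bound on $\mathcal C_{n,m}(Q)$, averaging $\nu$ over permutations does not increase $\mathcal C(\nu)$.
We may thus take $\nu$ exchangeable, in which case $(R_k)$ is a martingale.
Lemma~\ref{lem:step} gives $2\mathcal C(\nu)\ge(1-C\eps)L$, and \eqref{eq:telescope} then gives $2\mathcal C(\nu)\ge(1-C\eps)\Gamma_n(\lambda,Q)$.

For the upper bound, start from $R_0=M_0=Q$, draw $\theta_k\sim R_{k-1}$, and define $R_k$ by \eqref{eq:tilt} at $(t_k,R_{k-1},M_{k-1})$ with $\theta=\theta_k$.
As $z(\theta_k)$ has conditional mean zero, $(R_k)$ is a martingale.
The resulting law $\nu$ is therefore a coupling of $Q$, and its density with respect to $Q^{\otimes m}$ is bounded.
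Lemma~\ref{lem:step} gives $2\mathcal C(\nu)\le(1+C\eps)L$, and \eqref{eq:telescope} then gives $2\mathcal C(\nu)\le(1+C\eps)\Gamma_n(\lambda,Q)$.
\end{proof}

In case (K), this proof used only that the feature map is fixed with diameter at most $b$ and that $\Phi(y)=\|y\|^2/2$.
It did not use $\lambda\ge1$.
Taking $\lambda=\eps_0m$ in its last paragraph therefore proves the following.

\begin{lemma}\label{lem:balance}
Let $\phi$ be a measurable map from $\Theta$ to a separable Hilbert space whose range has diameter at most $b$, and let $\Sigma$ be its covariance under $Q$.
For every $m\ge1$ there is a coupling $\nu$ of $Q$ with
\[
 \KL{\nu}{Q^{\otimes m}}+\frac{\eps_0m^2}{2}\,\E_\nu\Big\|\int\phi\dd(\hQ-Q)\Big\|^2\le\log\det(I+\eps_0m\Sigma)\le m.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:objective}}
\begin{proof}
We may assume $\KL{Q}{\Pi}<\infty$.
Writing $\overline Q=\bQ$, the claim is that
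\begin{equation}\label{eq:goal}
 m\{\mathcal F_n(\overline Q)-\mathcal F_n(Q)\}\le C\eps\,\Gamma_n(\lambda\wedge m,Q).
\end{equation}

Suppose first that $\eps>\eps_0$, and let $\nu$ be the coupling of Lemma~\ref{lem:balance} for the fixed map $\phi_Q$.
By \eqref{eq:bregman} and \eqref{eq:f}, $\mathcal B(\hQ,Q)\le b\|\int\phi_Q\dd(\hQ-Q)\|^2$ in both cases.
Hence
\[
 \mathcal C(\nu)=\KL{\nu}{Q^{\otimes m}}+\eps m^2\,\E_\nu\mathcal B(\hQ,Q)\le\frac{2b\eps}{\eps_0}\,\Gamma_n(\eps_0m,Q).
\]
Since $\eps_0m\le\lambda\wedge m$ and $\mathcal C_{n,m}(\overline Q)\ge0$, \eqref{eq:marginal} gives \eqref{eq:goal}.

Suppose now that $\eps\le\eps_0$.
Put $Q_s=(1-s)Q+s\overline Q$, $\gamma(s)=\Gamma_n(\lambda,Q_s)$ and
\[
 J=\tfrac12\KL{Q}{Q_{1/2}}+\tfrac12\KL{\overline Q}{Q_{1/2}}.
\]
We have $\KL{Q_{1/2}}{\Pi}=\frac12\KL{Q}{\Pi}+\frac12\KL{\overline Q}{\Pi}-J$.
As $F$ is convex, it follows that $\mathcal F_n(Q_{1/2})\le\frac12\mathcal F_n(Q)+\frac12\mathcal F_n(\overline Q)-J$.
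Compare $\overline Q$ with $Q_{1/2}$ in \eqref{eq:marginal}, and apply Proposition~\ref{prop:logdet} to both.
With $\eta=C\eps\le1$, this gives
\begin{equation}\label{eq:midpoint}
 \frac m2\{\mathcal F_n(\overline Q)-\mathcal F_n(Q)\}\le-mJ+\frac{1+\eta}2\gamma(1/2)-\frac{1-\eta}2\gamma(1).
\end{equation}

It remains to control the variation of $\gamma$.
Write $\mathrm dQ_s=\{1+(2s-1)u\}\dd Q_{1/2}$, where $|u|\le1$.
Then
\[
 J=\frac12\int\{(1+u)\log(1+u)+(1-u)\log(1-u)\}\dd Q_{1/2}\ge\frac12\int u^2\dd Q_{1/2}.
\]
In Lemma~\ref{lem:smooth} with $R_s=M_s=Q_s$ and $t=\lambda$, we thus have
\[
 \chi_s^2=\int\frac{4u^2}{1+(2s-1)u}\dd Q_{1/2}\le\frac{4J}{s\wedge(1-s)},\qquad\|\sigma_s\|=\Big\|\int zh_s\dd Q_s\Big\|\le b\chi_s.
\]
Integrating \eqref{eq:first} shows that, for a constant $C_1=C_1(b)$,
\[
 |\gamma(s)^{1/2}-\gamma(0)^{1/2}|\le\delta:=(C_1\lambda J)^{1/2}\qquad(0\le s\le1).
\]
With $g=\gamma(0)^{1/2}$, this yields $\gamma(1/2)\le(g+\delta)^2$ and $\gamma(1)\ge g^2-2g\delta$.
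Also $mJ=\delta^2/(C_1\eps)$.
Provided $2C_1\eps_0\le1$, the right side of \eqref{eq:midpoint} is therefore at most
\[
 \eta g^2+2g\delta+\delta^2-\frac{\delta^2}{C_1\eps}\le\eta g^2+2g\delta-\frac{\delta^2}{2C_1\eps}\le(\eta+2C_1\eps)g^2.
\]
Since $g^2=\Gamma_n(\lambda,Q)$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:kl}}
\begin{proof}
Let $\overline Q=\bQ$ and $R_s=(1-s)Q_n+s\overline Q$.
Optimality of $Q_n$ and the identity
\[
 \KL{R_s}{\Pi}=(1-s)\{\KL{Q_n}{\Pi}-\KL{Q_n}{R_s}\}+s\{\KL{\overline Q}{\Pi}-\KL{\overline Q}{R_s}\}
\]
give
\[
 0\le\lambda\{F(R_s)-F(Q_n)\}+s\{\KL{\overline Q}{\Pi}-\KL{Q_n}{\Pi}-\KL{\overline Q}{R_s}\}.
\]
Divide by $s$ and let $s\downarrow0$.
By lower semicontinuity of the divergence,
\[
 \KL{\overline Q}{Q_n}+\lambda\mathcal B(\overline Q,Q_n)\le\mathcal F_n(\overline Q)-\mathcal F_n(Q_n).
\]
Now apply Theorem~\ref{thm:objective} with $Q=Q_n$, and use $\Gamma_n(t,Q)\le b^2t$.
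In case (K), $\mathcal B(\overline Q,Q_n)=\dS(P_{\overline Q},P_{Q_n})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:predictive}}
\begin{proof}
In case (L), put $v_x(\theta)=p_\theta(x)/p_Q(x)-1$.
The operator $\Sigma_Q$ has the same non-zero eigenvalues as $\int v_x\otimes v_x\dd\mathbb P_n(x)$ on $L^2(Q)$, and likewise with $P_0$ in place of $\mathbb P_n$.
Concavity of $\log\det$ thus gives $\E_0\Gamma_n(t,Q)\le\Gamma_0(t,Q)$.
This is trivial in case (K).
By Theorem~\ref{thm:objective},
\begin{equation}\label{eq:expected}
 \E_0\{F(\bQ)-F(Q)+\KL{\bQ}{\Pi}/\lambda\}\le e_{n,m}(Q).
\end{equation}
Since $\bQ\ll\Pi$ and $\E_0F(Q)=\mathcal S(P_Q,P_0)$, the definition of $r_n$ gives \eqref{eq:new}.

For \eqref{eq:newL} we follow \citet{meir2003}.
Put $l_R=-\log(p_R/p_\Pi)$.
By \eqref{eq:expected} it suffices to show that
\[
 \E_0\sup_R\Big\{\int l_R\dd(P_0-\mathbb P_n)-\frac{\KL{R}{\Pi}}\lambda\Big\}\le\frac{2b^4\lambda}n.
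\]
By symmetrisation, the left side is at most $\E\sup_R\{2n^{-1}\sum_i\xi_il_R(x_i)-\KL{R}{\Pi}/\lambda\}$, where the $\xi_i$ are independent random signs.
The contraction principle \citep{meir2003} states that $\E\sup_R\{c(R)+\sum_i\xi_ig_i(R)\}\le\E\sup_R\{c(R)+\sum_i\xi_ih_i(R)\}$ whenever $|g_i(R)-g_i(R')|\le|h_i(R)-h_i(R')|$ for all $i,R,R'$.
As $-\log$ is $b$-Lipschitz on $[1/b,b]$, we may replace $l_R$ by $bp_R/p_\Pi$.
The Donsker--Varadhan formula and Jensen's inequality then give the bound
\[
 \frac1\lambda\log\int\E\exp\Big\{\frac{2b\lambda}n\sum_i\xi_i\frac{p_\theta(x_i)}{p_\Pi(x_i)}\Big\}\dd\Pi(\theta)\le\frac{2b^4\lambda}n.
\]

For \eqref{eq:newK}, write $\mu_0=\mu(P_0)$, $\mu_n=\mu(\mathbb P_n)$ and $\mu_R=\mu(P_R)$.
Let $\mu_\star$ be the projection of $\mu_0$ onto the closure of the convex set $\{\mu_R:R\in\mathcal P(\Theta)\}$, and put
\[
 \mathcal E(R)=\|\mu_R-\mu_0\|^2-\|\mu_\star-\mu_0\|^2,\qquad\mathcal E_n(R)=\|\mu_R-\mu_n\|^2-\|\mu_\star-\mu_n\|^2.
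\]
Then $\mathcal E(R)=\dS(P_R,P_0)-d^\star\ge\|\mu_R-\mu_\star\|^2$, and so
\[
 \mathcal E(R)=\mathcal E_n(R)+2\ip{\mu_R-\mu_\star}{\mu_n-\mu_0}\le\mathcal E_n(R)+\tfrac12\mathcal E(R)+2\|\mu_n-\mu_0\|^2.
\]
Take $R=\bQ$.
The result follows from $\mathcal E_n(\bQ)-\mathcal E_n(Q)=F(\bQ)-F(Q)$, from \eqref{eq:expected}, and from $\E_0\mathcal E_n(Q)=\mathcal E(Q)$ and $\E_0\|\mu_n-\mu_0\|^2\le b^2/(8n)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
Let $\mathcal X$ be the unit ball of $\mathbb R^k$, $\kappa(x,x')=\ip x{x'}/2$ and $P_\theta=\delta_\theta$.
Given a prior on a finite subset of $\mathcal X$, let $P_0$ be the point mass at $x_0=\int\theta\dd\Pi$.
Then $F(Q)=\dS(P_Q,P_0)=\frac12\|\int\theta\dd Q-x_0\|^2$.
Thus $Q_n=\Pi$, $r_n=0$, $\Sigma_\Pi$ is the covariance matrix of $\Pi$, and
\[
 \mathrm dQ_{n,m}\propto\exp\Big(-\frac\eps2\Big\|\sum_j\theta_j-mx_0\Big\|^2\Big)\dd\Pi^{\otimes m}.
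\]
Let $p=\Pi(\theta\ne0)$ and $\overline p=\bQ(\theta\ne0)$.
In both regimes we use that, for $\rho\in(0,1)$,
\begin{equation}\label{eq:odds}
 \frac{\overline p}{1-\overline p}\le\rho\,\frac p{1-p}\quad\Longrightarrow\quad p-\overline p\ge p(1-p)(1-\rho).
\end{equation}

Suppose $\lambda\le m$.
Put mass $1/(16\lambda)$ on each of $\pm e_1,\dots,\pm e_k$ and the rest on $0$.
Then $x_0=0$, $p=k/(8\lambda)\le1/8$ and $\Gamma_n(\lambda,\Pi)=k\log(9/8)$.
Let $T$ be the $i$th coordinate of $\sum_{j\ge2}\theta_j$.
Moving $\theta_1$ from $0$ to $\pm e_i$ shows that
\[
 \frac{\bQ(\{\pm e_i\})}{1-\overline p}=\frac{\Pi(\{\pm e_i\})}{1-p}\,e^{-\eps/2}\,\E_{Q_{n,m}}\{\cosh(\eps T)\mid\theta_1=0\}.
\]
Condition further on which particles lie outside $\{0,\pm e_i\}$, and on their values.
The law of the other particles with $j\ge2$ is then a product of copies of $\Pi(\cdot\mid\{0,\pm e_i\})$, tilted by $e^{-\eps T^2/2}$.
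The tilt decreases in $|T|$ while $\cosh(\eps T)$ increases, so removing the tilt can only raise the expectation.
Without it, each particle is non-zero with probability at most $1/(7\lambda)$.
As $\cosh\eps-1\le\eps^2$, the expectation is at most $\{1+\eps^2/(7\lambda)\}^m\le e^{\eps/7}$.
Summing over $i$, we may apply \eqref{eq:odds} with $\rho=e^{-\eps/3}$, and obtain $p-\overline p\ge cp\eps$.
Comparison with the Hellinger distance now gives
\[
 \KL{\bQ}{\Pi}\ge(p^{1/2}-\overline p^{1/2})^2\ge\frac{(p-\overline p)^2}{4p}\ge c'p\eps^2=\frac{c'\lambda k}{8m^2}.
\]

Suppose $\lambda>m$.
Put mass $1/(4m)$ on each of $e_1,\dots,e_k$ and the rest on $0$.
Then $p=k/(4m)\le1/4$, and the eigenvalues of $m\Sigma_\Pi$ lie in $[3/16,1/4]$.
If $N_i$ of the particles $\theta_{2:m}$ equal $e_i$, moving $\theta_1$ from $0$ to $e_i$ changes the exponent by
\[
 -\frac\eps2\{(N_i+3/4)^2-(N_i-1/4)^2\}=-\eps(N_i+1/4)\le-1/4.
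\]
So \eqref{eq:odds} applies with $\rho=e^{-1/4}$.
By symmetry $\bQ(\{e_i\})=\overline p/k$, whence $\dS(P_{\bQ},P_0)=(p-\overline p)^2/(2k)\ge ck/m^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unbounded}}
\begin{proof}
Let $\nu$ be admissible in the definition of $\beta_m^\star$.
It does not depend on the data, and
\begin{equation}\label{eq:budget}
 \KL{\nu}{\Pi^{\otimes m}}\le m\{1+\KL{Q^\star}{\Pi}\}.
\end{equation}
By convexity of $F$ and optimality in \eqref{eq:joint},
\[
 F(\bQ)\le\E_{Q_{n,m}}F(\hQ)\le\E_\nu F(\hQ)+\{1+\KL{Q^\star}{\Pi}\}/\lambda.
\]
Moreover, $\E_0\E_\nu F(\hQ)=\mathcal S(P_{Q^\star},P_0)+\E_0\E_\nu(-\log\overline w)$.
Taking expectations and the infimum over $\nu$ gives \eqref{eq:unbounded}.
For the remaining parts, note that $\E_\nu\overline w=1$, so that $\E_\nu(-\log\overline w)=\E_\nu f(\overline w-1)$.

For (i) we use stratified sampling.
Write $Q^\star$ as the image of the uniform law on $[0,1]$ under a measurable map $\zeta$.
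Draw one uniform point from each interval $[(j-1)/m,j/m)$, independently, then permute the points at random and apply $\zeta$.
The permuted points have density $m^m/m!\le e^m$ on their support, so the resulting coupling is admissible.

Fix $x$ with $W(x):=\|w(x)\|_4^2\|\log w(x)\|_4<\infty$, and suppress it from the notation.
On $\{\overline w\ge1/2\}$, \eqref{eq:f} gives $f(\overline w-1)\le2(\overline w-1)^2$.
On the complement, $f(\overline w-1)\le-\log\overline w\le m^{-1}\sum_j|\log w_{\theta_j}|$.
With $q_m=\nu(\overline w<1/2)$, H\"older's inequality gives
\begin{equation}\label{eq:strat}
 m\E_\nu f(\overline w-1)\le2m\var_\nu(\overline w)+\|\log w\|_4\,mq_m^{3/4}.
\end{equation}
Here $m\var_\nu(\overline w)$ is the squared $L^2[0,1]$ distance from $w\circ\zeta$ to its averages over the $m$ intervals.
It tends to zero and is at most $\var_{Q^\star}(w)$.
Since $(w-1)^2\le(w\vee1)^2|\log w|$ and $\|w\|_4\ge1$, this variance is at most $\sqrt2\,W$.

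Next, $m(\overline w-1)$ is a sum of independent centred variables $Y_j$, one for each interval, so
\[
 m^4\E_\nu(\overline w-1)^4\le\sum_j\E Y_j^4+3\Big(\sum_j\E Y_j^2\Big)^2\le19m^2\|w\|_4^4.
\]
Markov's inequality gives $mq_m^{1/2}\le18\|w\|_4^2$.
The last term in \eqref{eq:strat} is thus at most $18Wq_m^{1/4}$, and $q_m\to0$.
Dominated convergence under $P_0$ proves (i).

For (ii), restrict $\Theta$ to the given set.
There $1/B\le w_\theta\le B$, so the map $\phi(\theta)=B^{1/2}w_\theta\in L^2(P_0)$ has diameter at most $b$.
By \eqref{eq:f}, $\E_0f(\overline w-1)\le\|\int\phi\dd(\hQ-Q^\star)\|^2$.
The coupling of Lemma~\ref{lem:balance} is admissible, and gives $\beta_m^\star\le2\log\det(I+m\widetilde\Sigma)/(\eps_0m^2)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tempered}}
\begin{proof}
We use the inequality for tempered posteriors of \citet{alquier2020}, in the form obtained in the proof of Theorem 2 of \citet{mclatchie2026}.
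For every non-random $\nu\in\mathcal P(\Theta^m)$, it states that
\[
 (1-\alpha)\,\E_0\E_{Q_{n,m}}d_\alpha(P_{\hQ};P_0)\le\alpha\,\E_\nu\KL{P_0}{P_{\hQ}}+\frac{\KL{\nu}{\Pi^{\otimes m}}}n.
\]
By convexity of $d_\alpha$, the left side is at least $(1-\alpha)\E_0d_\alpha(P_{\bQ};P_0)$.
For admissible $\nu$ we have $\E_\nu\KL{P_0}{P_{\hQ}}=\KL{P_0}{P_{Q^\star}}+\E_0\E_\nu(-\log\overline w)$.
Apply \eqref{eq:budget} and take the infimum over $\nu$.
\end{proof}

\section{Additional results}\label{app:growth}
Here we justify the growth rates quoted in the text.
Let $\phi$ have diameter at most $b$, and let $s_1\ge s_2\ge\cdots$ be the eigenvalues of its covariance under $Q$.
Then $\sum_js_j\le b^2$ and $\Gamma(t)=\sum_j\log(1+ts_j)$.
Hence $\Gamma(t)\le b^2t$, and $\Gamma(t)/t\to0$ by dominated convergence.
If the range of $\phi$ lies within $\delta$ of a subspace of dimension $N$, then $\sum_{j>N}s_j\le\delta^2$, so
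\[
 \Gamma(t)\le N\log(1+b^2t)+t\delta^2.
\]
In both examples below, for every $k\ge1$ one can take $N\le(k+1)^d$ and $\delta=O(2^{-k})$.
Choosing $k=\lceil\log_2t\rceil$ gives $\Gamma(t)=O(\log^{d+1}t)$.

\subsection{Results for the Gaussian kernel}
After rescaling, let $\kappa(x,x')=\exp(-\|x-x'\|^2/2)$ on a ball of radius $\rho$ in $\mathbb R^d$.
A feature map is $x\mapsto\{e^{-\|x\|^2/2}x^a/(a!)^{1/2}\}_{a\in\mathbb N_0^d}$.
Its coordinates with $|a|>k$ have squared norm at most $\sum_{j>k}\rho^{2j}/j!\le4^{-k}e^{4\rho^2}$.
The same bound holds for every mean embedding $\mu(P_\theta)$, whatever the model.

\subsection{Results for exponential families}
Let $p_\theta(x)=h(x)\exp\{\theta\cdot T(x)-\Lambda(\theta)\}$ with $h>0$.
Let $\theta$ range over a compact subset of the interior of the natural parameter space in $\mathbb R^d$, on which $\|\theta\|\le\rho$.
For $Q$ supported on this set, $h/p_Q\lesssim e^{\rho\|T\|}$, and we may take $B$ to be a multiple of $e^{2\rho\|T\|}$.
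Replacing $e^{\theta\cdot T}$ by its Taylor polynomial of degree $k$ incurs an error of at most $2^{-k}e^{2\rho\|T\|}$.
Hence $B^{1/2}p_\theta/p_Q$ lies pointwise within $O(2^{-k}e^{4\rho\|T\|})$ of the span of the functions $B^{1/2}hT^a/p_Q$ with $|a|\le k$.

If $\E_0e^{8\rho\|T(X)\|}<\infty$, this proves the claim for $\widetilde\Sigma$, and also $\E_0B^3<\infty$.
If $T$ is bounded, then so are the likelihood ratios.
The same approximation without the factor $B^{1/2}$ is then uniform in $x$ and $Q$, which proves the claim for $\Gamma_n$ and $\Gamma_0$.

\end{document}
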